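# Logistic Regression and Classification with Label-Blind Covariate Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic regression when an adversary inspects the covariate matrix and replaces a fraction $\lambda$ of its rows arbitrarily, without seeing the labels or the parameter. The covariates are standard Gaussian in $\mathbb R^p$, the link is known, and the parameter is a uniformly random unit vector. We construct an attack that forces error $\Omega(\lambda/\log^{3/2}(n/p))$ on every estimator using $n$ samples, whenever $p/n\le\lambda\le1/2$. A polynomial-time algorithm matches this bound for every fixed $\lambda\in(0,1/2)$, provided $n/p$ is large and $n$ is at most polynomial in $p$. Thus the error of order $\lambda$ in existing guarantees can be removed for such outliers, but only at this logarithmic speed. With Gaussian noise in the linear predictor, the exponent $3/2$ becomes $1$, for both regression and classification.

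## 1 Introduction

Logistic regression (LR) models a label $y\in\{\pm1\}$ by $\mathbb P\{y=+1\}=1/(1+e^{-\beta^\top x})$. The recorded covariates $x$ are often unreliable. Feng, Xu, Mannor and Yan [1], motivated by faulty sensors and occluded images, asked how well $\beta$ can be learned when a fraction $\lambda$ of the rows of the covariate matrix are arbitrary. Their algorithm, RoLR, prunes the samples and then maximizes a trimmed linear correlation. They state an error bound whose leading term is a constant times $\lambda$, however many samples are available.

How far can this term be improved? If the adversary knows the labels and the parameter, a standard two-point argument shows that order $\lambda$ is unavoidable. A faulty sensor, however, knows neither. It may fail on particular inputs and report any function of what it saw, but it acts on the covariates alone. We call such corruption *blind*.

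Blind corruption is not harmless. Let $J$ be an orthogonal matrix with $J^2=-I$, and replace $x$ by $Jx$ in a random fraction $\lambda$ of the rows. The covariates remain exactly Gaussian, so no pruning of covariates can find the outliers. Yet the correlation $\mathbb E[yx]$ now points along $(1-\lambda)\beta+\lambda J\beta$.

We determine the optimal error under blind corruption for Gaussian design and a random unit parameter. The table covers the four label models of [1], where $\sigma$ is the standard deviation of the noise added to $\beta^\top x$. It assumes a known link, a fixed $\lambda\in(0,1/2)$, $n/p\to\infty$ and $n\le p^{O(1)}$.

| Label model | Optimal error |
|---|---|
| logistic, $\sigma=0$ | $\Theta(\lambda/\log^{3/2}(n/p))$ |
| logistic, $\sigma>0$ | $\Theta(\lambda/\log(n/p))$ |
| classification, $\sigma>0$ | $\Theta(\lambda/\log(n/p))$ |
| classification, $\sigma=0$, $\lambda\le1/200$ | at most $(p/n)^{\Omega(1)}$ |

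The lower bounds hold for all estimators. They come from rotating the rows through random angles, with a law chosen to imitate a different parameter. The upper bounds in the first three rows take polynomial time. They keep the prune-then-correlate plan of RoLR, but use a sequence of nonlinear correlations built from Chebyshev polynomials. The proofs are in the supplementary material.

## 2 Related Works

Linear correlation was analyzed for binary regression by Plan and Vershynin [2] and trimmed in [1]. We use [1] for its models and as a benchmark, and rely on none of its theorems. Against fully informed adversaries, efficient algorithms learn Gaussian halfspaces with error $O(\lambda)$ [3, 4]. Guarantees for generalized linear and single-index models appear in [5, 6, 7]. None of these bounds tends to zero at fixed $\lambda$, and the two-point argument of [8] explains why.

Consistency is known under other restrictions on the outliers. For a Gaussian mean with mean-shift outliers, Kotekal and Gao [9] found a logarithmic minimax rate, and Diakonikolas *et al.* [10] gave an efficient multivariate estimator. The closest result is due to Diakonikolas, Gao, Kane, Pensia and Xie [11]. For linear regression with unit noise, clean covariates and contaminated responses, they obtain the rate
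$$\sqrt{p/n}+\lambda\big/\sqrt{\log(e+\lambda^2n/p)},$$
and give evidence that efficient algorithms cannot beat order $\lambda$. In our problem it is the covariates that are corrupted, in rows that the adversary selects, and the optimal rate is attained efficiently. Blindness is an adversarial form of nondifferential measurement error [12], with no model for the error. We know of no earlier consistency result or sharp rate in this setting.

Several of our tools are borrowed. Lower bounds from duality with polynomial approximation go back to [13], and Fourier matching is used in [9]. Chebyshev polynomials reduce contamination bias in [14]. Reweighting under spectral constraints and localization to bands come from [15, 3]. Measuring the nonlinearity of a Gaussian functional by its Hessian follows [16].

## 3 Logistic Regression with Blind Outliers

### 3.1 Problem Setup

The rows $x_1,\dots,x_n$ of $X$ are independent $\mathcal N(0,I_p)$ vectors. The parameter $\beta$ is uniform on $S^{p-1}$ and independent of $X$. Given $(X,\beta)$, the labels are independent with $\mathbb E y_i=\theta(\beta^\top x_i)$. Writing $G$ for a standard normal variable, the link is one of
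$$\theta(t)=\mathbb E\tanh\frac{t+\sigma G}{2}\quad(\sigma\ge0),\qquad\qquad \theta(t)=\mathbb E\,\mathrm{sign}(t+\sigma G)\quad(\sigma>0).\tag{1}$$
The first is the LR model of [1], and the second is its noisy classification model. Each link is odd and increasing, with $\theta,\theta',\theta''$ bounded. Put
$$\kappa=\begin{cases}3/2,&\sigma=0,\\1,&\sigma>0,\end{cases}\qquad\qquad\delta=\max\{\sqrt{p/n},\,p^{-1/10}\}.$$

**Definition 1** (Blind adversary). *A blind adversary is a randomized map $X\mapsto\tilde X$ that changes at most $\lambda n$ rows and whose random choices are independent of $(X,\beta,y)$. The learner receives $(\tilde X,y)$.*

The new rows may be unbounded and may depend on all of $X$. Drawing $\beta$ at random is what keeps it unknown to the adversary, and all probabilities below include this draw. Our $\lambda$ is a fraction of all samples, whereas [1] uses the ratio of outliers to inliers.

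For matrices with $p$ rows, write $\langle M,N\rangle=\mathrm{tr}(M^\top N)/p$ and $|M|=\langle M,M\rangle^{1/2}$. The operator norm is $\|M\|$. Note that $|I|=1$ and $\mathbb E\|M\beta\|^2=|M|^2$.

### 3.2 Lower Bound

**Theorem 1.** *For each link in (1) there is $c>0$ such that the following holds. If $p\ge50$ and $p/n\le\lambda\le1/2$, there is a blind adversary against which every estimator satisfies*
$$\mathbb P\Big\{\|\hat\beta-\beta\|\ge\frac{c\lambda}{\log^\kappa(n/p)}\Big\}\ge\frac34.$$

The adversary applies signed rotations to randomly chosen rows. Up to angular frequency $k$, the labels then look as if they came from a parameter at distance about $\lambda/k$ from $\beta$. Only the higher frequencies reveal the attack. On a circle of radius $r$, the poles of the logistic function make these of size about $e^{-k/r}$, and radius $r$ is exceeded with probability $e^{-r^2/2}$. Balancing the two gives $e^{-ck^{2/3}}$, which is the source of the exponent $3/2$.

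### 3.3 A Matching Algorithm

The algorithm first removes rows so that the remaining covariates are well spread.

**Definition 2** (Regular weights). *Let $z_1,\dots,z_n$ have norm $\sqrt p$. A vector $w\in[0,1]^n$ is $K$-regular for these points if*

- (a) $\frac1n\sum_iw_iz_iz_i^\top\preceq KI$;
- (b) $\frac1n\sum_iw_i\langle z_iz_i^\top-I,D\rangle^2\le K\delta^2|D|^2$ *for all* $D\in\mathbb R^{p\times p}$;
- (c) $\frac1n\sum_jw_j|z_i^\top z_j/p|^3\le K\delta^2/p$ *for all* $i$.

These are linear and semidefinite constraints on $w$, of polynomial size. Given a retained set $S$ and an even function $\psi$, define the weighted correlation
$$g_\psi(b)=\frac1n\sum_{i\in S}y_i\,\psi(b^\top z_i)\,z_i .$$
The constant $K_0$ and the functions $\psi_k$ used below come from Lemmas 1 and 2. The small constants $\eta,c_0$ are fixed in the proof of Theorem 2. We write $\mathrm{unit}(v)=v/\|v\|$, with an arbitrary unit value at $v=0$.

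---

**Algorithm 1**

**Input:** $(\tilde X,y)$, the link $\theta$, and a bound $\lambda_0<1/2$ on the outlier fraction.

**Initialization:** Set $\epsilon=(1/2-\lambda_0)/10$ and $k_t=(2/\pi)(1-\eta\epsilon)^{-t}$. Let $T$ be the first $t$ with $k_t\ge(c_0\log(1/\delta))^\kappa$.

**Preprocessing:** Set $z_i=\sqrt p\,\mathrm{unit}(\tilde x_i)$. Maximize $\sum_i\log w_i$ over $K_0$-regular weights, to additive accuracy $1$. Keep $S=\{i:w_i\ge e^{-2/\epsilon}\}$.

**Iteration:** Start from $b_0=\mathrm{unit}(\sum_{i\in S}y_iz_i)$. For $t<T$, set
$$b_{t+1}=\mathrm{unit}\Big(b_t+\frac\eta{k_t}(I-b_tb_t^\top)\,g_{\psi_{k_t}}(b_t)\Big).$$

**Output:** $\hat\beta=b_T$.

---

The algorithm solves one convex program and takes $O(\log\log(n/p))$ steps. Each $\psi_k$ is a truncated polynomial of degree $O(\log^2(n/p))$ whose coefficients are given by one-dimensional integrals. The running time is therefore polynomial in real arithmetic. The value of $\lambda$ is not needed.

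### 3.4 Performance Guarantee

Fix $A>1$. From now on $C,c$ denote positive constants depending only on $\theta,\lambda_0,A$, and we assume $Cp\le n\le p^A$ with $C$ large. Then $\delta$ is small and $\log(1/\delta)\asymp\log(n/p)$. Let $\bar x_i=\sqrt p\,\mathrm{unit}(x_i)$.

**Lemma 1** (Pruning). *There are an absolute constant $K_0$ and an event $\mathcal G$, determined by $X$ and of probability at least $1-C\delta^2$, on which the following hold for every adversary.*

1. *We have $\big|\|x_i\|/\sqrt p-1\big|\le\delta$ for all $i$, and the all-ones vector is $K_0$-regular for $(\bar x_i)$.*
2. *The indicator of $S$ is $C$-regular for $(z_i)$, and $S$ omits at most $\epsilon n$ unchanged rows.*

For standard normal $G,G'$ with correlation $\rho$, define
$$F_\psi(\rho)=\mathbb E[\theta'(G)\psi(G')],\qquad V_\psi(\phi)=\sin\phi\;F_\psi(\cos\phi).$$
The quantity $V_\psi(\phi)$ measures how strongly a sample pulls on an estimate that is misaligned with it by an angle $\phi$. We want the pull to be bounded at every angle, and already close to its maximum at the small angle $1/k$.

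**Lemma 2** (Weight functions). *For every real $k\ge2/\pi$ there is an even $\psi_k$, with $|\psi_k|,|\psi_k'|,|\psi_k''|\le\exp(Ck^{1/\kappa})$, such that*
$$|V_{\psi_k}|\le1\ \text{ on }[0,\pi],\qquad(1-\epsilon)k\phi\le V_{\psi_k}(\phi)\le C_1k\phi\ \text{ on }[0,1/k].$$
*The constant $C_1$ depends only on $\epsilon$.*

These functions are large, so a worst-case bound on the contribution of the outliers would be useless. The next lemma uses blindness instead. If the current estimate is a linear function of $\beta$, then so is the next one, up to a small error. The outliers contribute only about $\lambda$ to the new linear map.

**Lemma 3** (Linearization). *Condition on $(X,\tilde X)$ with $X\in\mathcal G$, and let $an$ be the number of unchanged rows in $S$. Let $M$ be a fixed $p\times p$ matrix with $|M|=1$ and $\|M\|\le B$, and put $\rho=\langle M,I\rangle$. Let $\psi$ be even with $|V_\psi|\le1$ and $|\psi|,|\psi'|,|\psi''|\le H$, where $H\ge1$. Then there is a fixed matrix $N$ with $|N|\le CH$ and $\|N\|\le CHB$ such that*
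$$\|g_\psi(M\beta)-N\beta\|_{L^2}\le CHB^2\delta,\tag2$$
$$N=\bar cM+aF_\psi(\rho)(I-\rho M)+\Delta,\qquad\bar c\in\mathbb R,\quad|\Delta|\le\lambda+CHB^2\delta.\tag3$$
*For $M=I$ and the constant function $\psi=1/\mathbb E\theta'(G)$, we also have $|N-aI|\le\lambda+C\delta$.*

Together these lemmas give the upper bound.

**Theorem 2.** *Fix a link in (1), $\lambda_0<1/2$ and $A>1$. There is $C$ such that, if $Cp\le n\le p^A$ and $\sqrt\delta\le\lambda\le\lambda_0$, then against every blind adversary Algorithm 1 satisfies*
$$\big(\mathbb E\|\hat\beta-\beta\|^2\big)^{1/2}\le\frac{C\lambda}{\log^\kappa(n/p)}.$$
*By Theorem 1, this is optimal up to a constant factor throughout the stated range.*

**Remark 1.** The threshold $1/2$ is exact. If the adversary negates a random half of the rows, then $\beta$ and $-\beta$ give the same law of the data.

**Remark 2.** An informed adversary is much stronger, even if it changes only covariates. Given $y$, the density of $x$ relative to $\mathcal N(0,I)$ is $1+u$, where $u=y\theta(\beta^\top x)$. Negating $x$ with probability $\max(u,0)/(1+u)$ makes this density equal to $1$, which erases all information about $\beta$. For LR with $\sigma=0$, the expected fraction of rows changed is $\mathbb E|\theta(G)|/2\le\mathbb E|G|/4<0.2$. A blind adversary cannot prevent consistency even with $49\%$ of the rows.

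## 4 Population Risk Bounds

Prediction is measured in [1] by a sigmoid loss. Let $\mathcal R(b)=\mathbb E[1/(1+e^{yb^\top x})]$ on a fresh clean sample, with the sign chosen so that smaller is better. For unit vectors $b$, the excess risk is comparable to $\|b-\beta\|^2$, so both theorems transfer.

**Corollary 1.** *Under the assumptions of Theorem 2,*
$$\inf_{\hat\beta}\ \sup_{\text{blind adversaries}}\mathbb E\big[\mathcal R(\hat\beta)-\mathcal R(\beta)\big]\asymp\frac{\lambda^2}{\log^{2\kappa}(n/p)},$$
*where the infimum is over unit-norm estimators. Algorithm 1 attains this rate.*

## 5 Binary Classification

Suppose that $y_i=\mathrm{sign}(\beta^\top x_i+v_i)$ with $v_i\sim\mathcal N(0,\sigma^2)$. For every fixed $\sigma>0$ this is the second link in (1), so the optimal error is $\Theta(\lambda/\log(n/p))$ in the range of Theorem 2. When $\sigma=0$ the link has a jump, and the logarithmic barrier disappears.

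**Theorem 3.** *Let $y_i=\mathrm{sign}(\beta^\top x_i)$, $\lambda\le1/200$ and $Cp\le n\le p^A$. There is an estimator that, against every blind adversary, satisfies $\|\hat\beta-\beta\|\le C\delta$ with probability at least $1-C\delta$. Here $C$ depends only on $A$.*

We claim neither efficiency nor an optimal exponent for this estimator. It shows that the smoothness of the link is essential in Theorem 1.

## 6 Conclusions

For Gaussian design, a known link and a random unit parameter, we found the optimal error of LR under a constant fraction of blind covariate outliers, with polynomially many samples. The error tends to zero, but reaching error $\varepsilon\ll\lambda$ requires $p\exp(\Omega((\lambda/\varepsilon)^{2/3}))$ samples. The lower bound also applies to any class of sub-Gaussian designs that contains the Gaussian. Matching upper bounds remain open for such classes, for $\lambda<\sqrt\delta$, and for superpolynomial $n$.

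---

# Supplementary Material

## A Standard tools

Write $\beta=\gamma/\|\gamma\|$ with $\gamma\sim\mathcal N(0,I/p)$. Then $\mathbb E(\|\gamma\|-1)^2\le2/p$, and for every $p\times p$ matrix $D$,
$$\mathbb E\,\beta^\top D\beta=\langle D,I\rangle,\qquad\mathrm{Var}(\beta^\top D\beta)\le2|D|^2/p.\tag{S.1}$$
We also use the following classical facts. Here $h_j$ are the orthonormal Hermite polynomials, and $G,G'$ are standard normal with correlation $\rho$.

- *Hermite identities:* $\mathbb Eh_i(G)h_j(G')=\rho^j\mathbf 1_{i=j}$, $\ h_j'=\sqrt j\,h_{j-1}$, and $\mathbb Ee^{\mathrm i\omega G}h_j(G)=(\mathrm i\omega)^je^{-\omega^2/2}/\sqrt{j!}$.
- *Cramér's inequality:* $|h_j(t)|\le1.09\,e^{t^2/4}$.
- *Price's formula:* $\frac{d}{d\rho}\mathbb Ef(G)g(G')=\mathbb Ef'(G)g'(G')$ when $f',g'$ are bounded and continuous.
- *Poincaré's inequality:* $\mathrm{Var}f(\gamma)\le p^{-1}\mathbb E\|\nabla f(\gamma)\|^2$.
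- *Bernstein's inequality:* $\|\tau'\|_\infty\le k\|\tau\|_\infty$ for trigonometric polynomials $\tau$ of degree at most $k$.
- *Spherical caps:* $\mathbb P\{u_1\ge t\}\le e^{-dt^2/2}$ for $u$ uniform on $S^{d-1}$ and $t\ge0$.

## B Proof of Theorem 1

**The law of the angles.** Let $\lambda'=\lambda/2$ and $\alpha=\lambda'/k$, for an integer $k\ge1$ chosen below. Consider the functional $\tau\mapsto(1-\lambda')(\tau(\alpha)-\tau(0))$ on real trigonometric polynomials of degree at most $k$. By Bernstein's inequality, its norm with respect to $\|\cdot\|_\infty$ is at most $\lambda'$.

By the Hahn–Banach and Riesz theorems, it is integration against a signed measure of total variation at most $\lambda'$. Add the same mass to the positive and negative parts until their total is $\lambda'$. This gives a random sign and angle $(s,\phi)$ such that, for all these $\tau$,
$$(1-\lambda')\tau(0)+\lambda'\,\mathbb E[s\,\tau(\phi)]=(1-\lambda')\tau(\alpha).\tag{S.2}$$

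**The adversary.** Let $q=2\lfloor p/2\rfloor$, and let $J$ be a Haar-random conjugate of a fixed orthogonal $q\times q$ matrix whose square is $-I$. Let $R_\phi$ act as $\cos\phi\,I+\sin\phi\,J$ on the first $q$ coordinates, and fix the remaining coordinate if there is one.

The adversary draws $J$ once and marks each row independently with probability $\lambda'$. It replaces each marked $x_i$ by $s_iR_{\phi_i}x_i$, using independent copies of $(s,\phi)$. If more than $\lambda n$ rows are marked, it does nothing. This has probability at most $e^{-\lambda n/6}<0.01$, so we analyze the uncapped process and subtract $0.01$ at the end.

Given $(\beta,J)$, the samples are i.i.d. The observed row is $\mathcal N(0,I)$ and is independent of the transformation that was applied. Put $\Theta_x(\phi)=\theta(x^\top R_\phi\beta)$. The mean of the label given the observed row $x$ is then
$$f(x)=(1-\lambda')\Theta_x(0)+\lambda'\,\mathbb E[s\,\Theta_x(\phi)].$$
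Let $b=R_\alpha\beta$ and $f_0(x)=(1-\lambda')\theta(b^\top x)$. By (S.2), $|f(x)-f_0(x)|$ is at most twice the uniform distance from $\Theta_x$ to the trigonometric polynomials of degree at most $k$.

**Approximation.** We can write $\Theta_x(\phi)=\theta(t+r\cos(\phi-\phi_0))$ with $t,r,\phi_0$ real and depending on $x$. Here $\mathbb P\{r>r_0\}\le e^{-r_0^2/2}$.

Suppose $\Theta_x$ is analytic and bounded by $W$ on the strip $|\mathrm{Im}\,\phi|\le h$, where $h\le1$. Then its $j$th Fourier coefficient is at most $We^{-|j|h}$ in modulus, so the distance above is at most $2We^{-kh}/h$. If $r\le r_0$, the argument of $\theta$ has imaginary part at most $1.2r_0h$ in modulus on this strip.

- If $\sigma=0$, then $|\tanh(w/2)|\le1$ for $|\mathrm{Im}\,w|\le\pi/2$. Take $r_0=k^{1/3}$, $h=k^{-1/3}$ and $W=1$.
- If $\sigma>0$, then $\theta$ is the Gaussian convolution of a function bounded by $1$. It is therefore entire, with $|\theta(w)|\le e^{(\mathrm{Im}\,w)^2/(2\sigma^2)}$. Take $r_0=\sqrt k$, $h=\min\{1,\sigma^2/2\}$ and $W=e^{kh/2}$.

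Using $|f-f_0|\le2$ when $r>r_0$, we obtain in both cases
$$\mathbb E(f-f_0)^2\le C\exp(-ck^{1/\kappa}).$$

**Change of measure.** Let $P$ be the joint law of $(\beta,J)$ and the data. Define $P_0$ in the same way with $f_0$ in place of $f$. Bounding the Kullback–Leibler divergence of each sample by its $\chi^2$ divergence, and using $1-f_0^2\ge\lambda'$, gives
$$\mathrm{KL}(P\|P_0)\le n\,\mathbb E\frac{(f-f_0)^2}{1-f_0^2}\le\frac{Cn}{\lambda}\exp(-ck^{1/\kappa}).$$
Since $1/\lambda\le n/p$ and $n/p\ge2$, this is at most $p/100$ for $k=\lceil C'\log^\kappa(n/p)\rceil$ with $C'$ large.

The vector $b$ is uniform and independent of $J$. Let $b'$ consist of its first $q$ coordinates, so that $\mathbb P\{\|b'\|<1/2\}\le4/(3p)<0.03$. Under $P_0$, the data are independent of $J$ given $b$. Hence, given $b$ and $\hat\beta$, the vector $\beta=R_{-\alpha}b$ is uniform on a sphere of radius $\|b'\|\sin\alpha$ in an affine space of dimension $q-1$.

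A ball of at most half that radius meets the sphere within a cap of angular radius $\pi/6$. So the event
$$\mathcal E=\{\|b'\|\ge1/2,\ \|\hat\beta-\beta\|\le\tfrac14\sin\alpha\}$$
has $P_0(\mathcal E)\le e^{-3(q-1)/8}\le e^{-p/4}$. By data processing,
$$P(\mathcal E)\le\frac{\mathrm{KL}(P\|P_0)+\log2}{\log(1/P_0(\mathcal E))}<0.1.$$
Thus the error exceeds $\frac14\sin\alpha\ge c\lambda/\log^\kappa(n/p)$ with probability at least $0.86$. ∎

## C Proof of Lemma 1

The bound on the norms fails with probability at most $2ne^{-cp\delta^2}\le C\delta^2$, since $n\le p^A$.

For $r\in\{2,3\}$, Chevet's inequality and Gaussian concentration give
$$\sup_{\|u\|=1}\|Xu\|_r\le C(n^{1/r}+\sqrt p)$$
with probability at least $1-e^{-p}$, where this $C$ is absolute. The case $r=2$ gives (a) for $(\bar x_i)$. The case $r=3$ gives, for *every* $z$ of norm $\sqrt p$,
$$\frac1n\sum_j|z^\top\bar x_j/p|^3\le C(p^{-3/2}+n^{-1})\le K_0\delta^2/p.\tag{S.3}$$
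In particular (c) holds.

For (b), let $\Phi_i=\bar x_i\bar x_i^\top-I$. The Gram matrix of the $\Phi_i$ has entries $(\bar x_i^\top\bar x_j)^2/p-1$. Write it as $(p-1)I+\Gamma$, where $\Gamma$ has zero diagonal. The operator $\mathcal C=\mathbb E\,\Phi_1\otimes\Phi_1$ has trace $p-1$, and its norm is at most $2/p$ by (S.1).

In the expansion of $\mathbb E\,\mathrm{tr}\,\Gamma^4$, each term with four distinct indices equals $\mathrm{tr}\,\mathcal C^4\le8/p^2$. There are at most $2n^3$ other nonzero terms, each at most $\mathbb E\Gamma_{12}^4\le C$. Therefore
$$\mathbb P\{\|\Gamma\|>n\delta^2\}\le C(p^{-2}+n^{-1})\delta^{-8}\le C\delta^2.$$
Outside this event the Gram matrix has norm at most $2n\delta^2$, which is (b). Let $\mathcal G$ be the event that all these bounds hold.

On $\mathcal G$, the indicator $w^0$ of the unchanged rows is $K_0$-regular for $(z_i)$; condition (c) follows from (S.3). Compare the computed $w$ with the feasible point $(w+w^0)/2$. Each $\log w_i$ changes by at least $-\log2$. For an unchanged row outside $S$, it changes by at least $2/\epsilon-\log2$. The total change is at most $1$, so there are at most $\frac\epsilon2(1+n\log2)\le\epsilon n$ such rows. Finally, $\mathbf 1_S\le e^{2/\epsilon}w$, so $\mathbf 1_S$ is $C$-regular. ∎

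## D Proof of Lemma 2

Put $\epsilon'=\epsilon/4$.

**A polynomial with the required pull.** We first find an even polynomial $F_0$ such that $V_0(\phi)=\sin\phi\,F_0(\cos\phi)$ satisfies the two displayed conditions of the lemma with $\epsilon'$ in place of $\epsilon$. By evenness it suffices to consider $\phi\le\pi/2$.

Suppose $k$ is large. Let $d=1$ if $\kappa=1$, and let $d$ be the largest odd integer at most $k^{2/3}$ if $\kappa=3/2$. Let $m$ be the largest odd integer with $m\sqrt d\le\pi k/2$. With the Chebyshev polynomial $U_{m-1}(\cos\xi)=\sin(m\xi)/\sin\xi$, set
$$F_0(\rho)=\sqrt d\,\rho^{d-1}U_{m-1}(\rho^d).$$
For $\rho=\cos\phi$ and $\xi=\arccos(\rho^d)$, direct calculation gives
$$V_0(\phi)=\zeta\sin(m\xi),\qquad\frac{d\xi}{d\phi}=\sqrt d\,\zeta,\qquad\zeta=\Big(\frac{d\rho^{2d-2}}{\sum_{j=0}^{d-1}\rho^{2j}}\Big)^{1/2}\in[\rho^{d-1},1].$$
Hence $|V_0|\le1$.

For $\phi\le1/k$ we have $\zeta\ge1-d/(2k^2)$. So, uniformly in such $\phi$ as $k\to\infty$,
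$$(1-o(1))\tfrac\pi2k\phi\le m\xi\le\tfrac\pi2k\phi.$$
Since $2u/\pi\le\sin u\le u$ on $[0,\pi/2]$, the required bounds hold for $k\ge k_*(\epsilon)$, where we take $k_*\ge1$.

For $k<k_*$ we use a single polynomial. Let $F_*(\rho)=\min\{2k_*,(1-\rho^2)^{-1/2}\}$, which is continuous and at least $1$. By Weierstrass's theorem there is an even polynomial with $(1-\epsilon')F_*\le F_0\le F_*$ on $[-1,1]$. It works because $k\phi\le\min\{2k_*\sin\phi,1\}\le\pi k_*k\phi$ for $\phi\le1/k\le\pi/2$.

**Hermite coefficients of the link.** We have $\theta'(t)=\int_0^\infty\cos(\omega t)\mu(\omega)\,d\omega$, where for the two links in (1), respectively,
$$\mu(\omega)=\frac{2\omega}{\sinh\pi\omega}\,e^{-\sigma^2\omega^2/2},\qquad\mu(\omega)=\frac2\pi e^{-\sigma^2\omega^2/2}.$$
In both cases $\mu(\omega)\ge\frac2\pi e^{-\pi\omega-\sigma^2\omega^2/2}$. For even $j$, the coefficient $a_j=\mathbb E\theta'(G)h_j(G)$ satisfies
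$$|a_j|=\frac1{\sqrt{j!}}\int_0^\infty\omega^je^{-\omega^2/2}\mu(\omega)\,d\omega.$$
In particular $a_0>0$. For $j\ge2$ and $\omega\in[\sqrt j,\sqrt j+1]$ we have $\omega^je^{-\omega^2/2}\ge e^{-1}(j/e)^{j/2}$. Stirling's formula now gives $|a_j|\ge ce^{-C\sqrt j}$ if $\sigma=0$, and $|a_j|\ge ce^{-Cj}$ if $\sigma>0$.

**Inversion and truncation.** Write $F_0=\sum_jf_j\rho^j$ and set $\psi^0=\sum_{j\text{ even}}f_jh_j/a_j$. Then $F_{\psi^0}=F_0$.

By the three-term recurrence, the absolute values of the coefficients of $U_{m-1}$ sum to at most $3^m$, and $m\le Ck^{1/\kappa}$. The degree of $F_0$ is $O(k^{4/3})$ if $\sigma=0$ and $O(k)$ otherwise. Consequently
$$\Lambda:=1+\sum_{j\text{ even}}|f_j/a_j|\le\exp(Ck^{1/\kappa}).$$

Let $\chi$ be an even cutoff with values in $[0,1]$, equal to $1$ on $[-L,L]$ and to $0$ outside $[-L-1,L+1]$, whose first two derivatives are bounded by absolute constants. By Cauchy–Schwarz,
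$$|F_{\chi\psi^0}-F_0|\le C\Lambda e^{-L^2/4}\le\epsilon'$$
for $L^2=C'(1+\log\Lambda)$. The corresponding change in $V$ is at most $\epsilon'\min\{1,2k\phi\}$. So $\psi_k=\chi\psi^0/(1+\epsilon')$ has the required pull. By Cramér's inequality, it and its first two derivatives are bounded by
$$C(1+\deg F_0)\,\Lambda\, e^{(L+1)^2/4}\le\exp(Ck^{1/\kappa}).\qquad∎$$

## E Proof of Lemma 3

By blindness, after conditioning on $(X,\tilde X)$ the parameter is still uniform, and the labels keep their original conditional law. The set $S$ is fixed. Split it into the unchanged rows $\mathcal I$ and the changed rows $\mathcal O$. Sums run over $S$ unless marked otherwise, and $[c_i]=(\frac1n\sum c_i^2)^{1/2}$. Note that $B\ge1$.

**Consequences of regularity.** By duality, (a) and (b) give, for all scalars $c_i$ and vectors $q_i$,
$$\Big\|\frac1n\sum c_iz_i\Big\|\le C[c_i],\qquad\Big|\frac1n\sum z_iq_i^\top\Big|\le C\Big[\frac{\|q_i\|}{\sqrt p}\Big],\qquad\Big|\frac1n\sum c_i(z_iz_i^\top-I)\Big|\le C\delta[c_i].\tag{S.4}$$
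We need a sharper bound on $\mathcal O$. Let $Z$ and $Q$ have columns $z_i/\sqrt n$ and $q_i/\sqrt n$ for $i\in\mathcal O$. We claim that
$$|ZQ^\top|\le\sqrt\lambda\,|Q|+C\delta\|Q\|.\tag{S.5}$$
Let $\ell=\#\mathcal O/n\le\lambda$, which we may assume positive. By (S.4), $|ZZ^\top-\ell I|\le C\delta\sqrt\ell$. Applying $|\sqrt u-\sqrt\ell|\le|u-\ell|/\sqrt\ell$ to the eigenvalues gives $|(ZZ^\top)^{1/2}-\sqrt\ell I|\le C\delta$. The polar decomposition $Z=(ZZ^\top)^{1/2}W$, with $\|W\|\le1$, now proves (S.5).

Put $v_i=M^\top z_i$ and $s_i=\|v_i\|/\sqrt p\le B$. Condition (a) gives $[s_i]\le C$. Also $s_i^2-1=\langle z_iz_i^\top-I,MM^\top\rangle$ and $|MM^\top|\le B$, so (b) gives
$$[s_i-1]\le CB\delta.\tag{S.6}$$

**Proof of (2).** Define
$$\Psi(\gamma)=\frac1n\sum\theta(\bar x_i^\top\gamma)\,\psi(v_i^\top\gamma)\,z_i,\qquad N=\mathbb E\nabla\Psi(\gamma).$$
In $g_\psi(M\beta)$, replacing each $y_i$ by $\theta(x_i^\top\beta)$ costs at most $H\sqrt{p/n}$ in $L^2$, by conditional independence. Next,
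$$\|x_i^\top\beta-\bar x_i^\top\gamma\|_{L^2}\le C\delta,\qquad\|v_i^\top(\beta-\gamma)\|_{L^2}\le CB\delta.$$
So (S.4) gives $\|g_\psi(M\beta)-\Psi(\gamma)\|_{L^2}\le CHB\delta$.

The map $\Psi$ is odd and hence has mean zero. Applying Poincaré's inequality twice,
$$\mathbb E\|\Psi(\gamma)-N\gamma\|^2\le p^{-2}\,\mathbb E\|\nabla^2\Psi\|_F^2.$$
The Hessian is a sum of four tensors. Each is obtained by applying $M^\top$ to at most two factors of a tensor $\frac1n\sum c_i\,z_i\otimes u_i\otimes u_i'$. Here $|c_i|\le CH$, and each of the families $u,u'$ is either $z$ or $\bar x$. The squared Frobenius norm of such a tensor is at most
$$\frac{CH^2}{n^2}\sum_{i,j}|z_i^\top z_j|\,|u_i^\top u_j|\,|u_i'^\top u_j'|\le CH^2p^2\delta^2,$$
by the AM–GM inequality and condition (c) for both families. Hence $\|\Psi(\gamma)-N\gamma\|_{L^2}\le CHB^2\delta$.

Explicitly,
$$N=\frac1n\sum z_i(\alpha_i\bar x_i+\alpha_i'v_i)^\top,\qquad\alpha_i=\mathbb E\,\theta'(\bar x_i^\top\gamma)\psi(v_i^\top\gamma),\quad\alpha_i'=\mathbb E\,\theta(\bar x_i^\top\gamma)\psi'(v_i^\top\gamma).$$
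The coefficients are at most $CH$ in modulus. So (S.4) and $[s_i]\le C$ give $|N|\le CH$, and condition (a) for both families gives $\|N\|\le CHB$. Finally, $\|N(\gamma-\beta)\|_{L^2}\le CHB\delta$. This proves (2).

**Proof of (3).** Write $F=F_\psi$. Then $|F|\le CH$, and $|F'|\le CH$ by Price's formula. Let $\rho_i$ be the cosine of the angle between $\bar x_i$ and $v_i$, with $\rho_i=0$ if $v_i=0$. Then $\alpha_i=\mathbb E\theta'(G)\psi(s_iG')$ at correlation $\rho_i$, so $|\alpha_i-F(\rho_i)|\le CH|s_i-1|$. Decompose
$$\alpha_i\bar x_i+\alpha_i'v_i=q_i+(\alpha_i-F(\rho_i))\bar x_i+c_iv_i,$$
where $q_i=F(\rho_i)(\bar x_i-\rho_iv_i)$ and $c_i=\alpha_i'+\rho_iF(\rho_i)$.

By (S.4) and (S.6), the second term contributes at most $CHB\delta$ to $N$ in the norm $|\cdot|$. The third contributes $(\frac1n\sum c_iz_iz_i^\top)M$. By (S.4), this is within $CHB\delta$ of $\bar cM$, where $\bar c=\frac1n\sum c_i$. It remains to treat the $q_i$.

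*Unchanged rows.* For $i\in\mathcal I$ we have $\bar x_i=z_i$, so $\rho_is_i-\rho=\langle z_iz_i^\top-I,M\rangle$. By (b) and (S.6), $[(\rho_i-\rho)\mathbf 1_{\mathcal I}(i)]\le CB\delta$. Replacing $\rho_i$ by $\rho$ therefore costs at most $CHB^2\delta$. What remains is
$$F(\rho)\Big(\frac1n\sum_{\mathcal I}z_iz_i^\top\Big)(I-\rho M),$$
which by (S.4) is within $CHB\delta$ of $aF(\rho)(I-\rho M)$.

*Changed rows.* Since $|V_\psi|\le1$,
$$\frac{\|q_i\|}{\sqrt p}\le|F(\rho_i)|\Big(\sqrt{1-\rho_i^2}+|s_i-1|\Big)\le1+CH|s_i-1|.$$
Thus $|Q|\le\sqrt\lambda+CHB\delta$. Also $\|Q\|\le CHB$ by (a) for both families. By (S.5), these rows contribute at most $\lambda+CHB\delta$. This proves (3).

For the constant $\psi$ we have $N=\frac1n\sum z_i\bar x_i^\top$. The last claim follows from (S.4) on $\mathcal I$, and from (S.5) with $q_i=\bar x_i$ on $\mathcal O$. ∎

## F Proof of Theorem 2

The complement of $\mathcal G$ contributes at most $C\delta^2$ to the mean squared error. Condition on $(X,\tilde X)$ with $X\in\mathcal G$. Then $a\ge1-\lambda_0-\epsilon=1/2+9\epsilon$, and $\epsilon\le1/20$. Take $\eta=\min\{\epsilon,1/C_1\}$.

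We follow the random iterates $b_t$ by fixed matrices $M_t$ with $|M_t|=1$. Let $M_0$ be the normalization of the matrix $N$ that Lemma 3 gives for constant $\psi$. Let $N_t$ be the matrix it gives for $(M_t,\psi_{k_t})$, and let $M_{t+1}$ be the normalization of
$$\tilde M_t=M_t+\frac\eta{k_t}\big(N_t-\langle N_t,M_t\rangle M_t\big).$$
The increment is orthogonal to $M_t$, so $|\tilde M_t|\ge1$. Since $\lambda\ge\sqrt\delta$ and $\delta$ is small, the initial matrix satisfies $|N-aI|\le(1+\epsilon)\lambda$, and so $|N|\ge8\epsilon$.

**The matrices track the iterates.** Let $B_t=\|M_t\|$ and $e_t=\|b_t-M_t\beta\|_{L^2}$, and let $H_t=\exp(Ck_t^{1/\kappa})$ be the bound from Lemma 2. For any vectors $u,v$,
$$\|\mathrm{unit}(u)-v\|\le2\|u-v\|+\big|1-\|v\|\big|.$$
Together with (S.1), this gives, for a random vector $u$ and a fixed matrix $\tilde M$ with normalization $M$,
$$\|\mathrm{unit}(u)-M\beta\|_{L^2}\le\frac{2\|u-\tilde M\beta\|_{L^2}}{|\tilde M|}+\frac{2\|M\|}{\sqrt p}.\tag{S.7}$$
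In particular, Lemma 3 gives $B_0\le C$ and $e_0\le C\delta$.

By (a) and (S.4), the map $g=g_{\psi_{k_t}}$ is $CH_t$-Lipschitz for every value of the labels. So (2) gives
$$\|g(b_t)-N_t\beta\|_{L^2}\le CH_t(e_t+B_t^2\delta).$$
Moreover,
$$b_t^\top g(b_t)-\langle N_t,M_t\rangle=b_t^\top(g(b_t)-N_t\beta)+(b_t-M_t\beta)^\top N_t\beta+\big(\beta^\top M_t^\top N_t\beta-\langle N_t,M_t\rangle\big).$$
This has $L^2$ norm at most $CH_tB_t(e_t+B_t\delta)$, using (S.1) for the last term. Since $|\langle N_t,M_t\rangle|\le CH_t$, the update rules and (S.7) yield
$$B_{t+1}\le CH_tB_t,\qquad e_{t+1}\le CH_tB_t(e_t+B_t\delta).$$
The $k_t$ grow geometrically, so $\sum_{s\le t}k_s^{1/\kappa}\le Ck_t^{1/\kappa}$. Solving first for $B_t$ and then for $e_t$ gives
$$H_tB_t^2\le\exp(Ck_t^{1/\kappa}),\qquad e_t\le\delta\exp(Ck_t^{1/\kappa}).$$

These constants do not depend on $c_0$, and $k_T\le2(c_0\log(1/\delta))^\kappa$ for small $\delta$. Choose $c_0$ so that both exponentials are at most $\delta^{-1/4}$ for $t\le T$. Then $e_T\le\delta^{3/4}$. At every step, the term $\Delta$ in (3) satisfies $|\Delta|\le\lambda+C\delta^{3/4}\le(1+\epsilon)\lambda$.

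**The matrices approach the identity.** Let $\phi_t$ be the angle between $M_t$ and $I$ in the matrix inner product. We show by induction that
$$\phi_t\le2\lambda/k_t.\tag{S.8}$$
Initially, $\phi_0\le\arcsin((1+\epsilon)\lambda/a)\le\arcsin(2\lambda)\le\pi\lambda=2\lambda/k_0$.

Assume (S.8) at time $t$, and drop the index. Write $I=\cos\phi\,M+\sin\phi\,Y$ with $|Y|=1$ and $\langle Y,M\rangle=0$. By (3),
$$\tilde M=M+uY+\Delta',\qquad u=\frac{\eta a}{k}V_{\psi_k}(\phi),\qquad|\Delta'|\le\frac{(1+\epsilon)\eta\lambda}{k}\le\epsilon.$$
Since $\phi\le1/k$, Lemma 2 gives $(1-\epsilon)\eta a\phi\le u\le\min\{\phi,2\epsilon\}$.

The matrix $M+uY$ has norm at least $1$ and makes angle $\phi-\arctan u$ with $I$. Adding $\Delta'$ changes this angle by at most $\arcsin|\Delta'|$. Therefore
$$\begin{aligned}\phi_{t+1}&\le\big(1-(1-\epsilon)^2\eta a\big)\phi+\frac{(1+\epsilon)^2\eta\lambda}{k}\\&\le\frac{2\lambda}k\Big(1-\eta\Big((1-\epsilon)^2a-\frac{(1+\epsilon)^2}2\Big)\Big)\le\frac{2\lambda}{k}(1-\eta\epsilon)=\frac{2\lambda}{k_{t+1}}.\end{aligned}$$
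The last inequality uses $a\ge1/2+9\epsilon$. This proves (S.8).

Finally,
$$\|b_T-\beta\|_{L^2}\le e_T+|M_T-I|\le\delta^{3/4}+\frac{2\lambda}{k_T}\le\frac{C\lambda}{\log^\kappa(1/\delta)},$$
because $\delta^{3/4}\le\lambda\delta^{1/4}$. The contribution from outside $\mathcal G$ is absorbed in the same way, and $\log(1/\delta)\ge\log(n/p)/(10A)$. ∎

## G Proof of Corollary 1

For a unit vector $b$, we have $\mathcal R(b)=\frac12-\frac12\mathbb E[\theta(G)\tanh(G'/2)]$ at correlation $\rho=b^\top\beta$. By Price's formula, the derivative in $\rho$ is $-\frac14\mathbb E[\theta'(G)\,\mathrm{sech}^2(G'/2)]$. This is continuous and strictly negative on $[-1,1]$. Hence
$$\mathcal R(b)-\mathcal R(\beta)\asymp1-\rho=\|b-\beta\|^2/2.$$
Now apply Theorems 1 and 2. ∎

## H Proof of Theorem 3

Let $\lambda_1=1/200$, and run the preprocessing with $\epsilon=\lambda_1$. Lemma 1 does not involve the link, so it still applies. Let $\mathcal H=\{2^j\delta:j\ge0\}$. Call a unit vector $b$ *admissible* if, for every $h\in\mathcal H$, at most $3\lambda_1hn$ indices $i\in S$ satisfy $-h\le y_ib^\top z_i<0$. The estimator outputs an admissible vector if one exists.

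**A random band contains few fixed points.** Fix a constant $\ell>0$, and at most $\ell n$ vectors $u_i$ of norm $\sqrt p$ with $\frac1n\sum u_iu_i^\top\preceq CI$. We claim that, with probability at least $1-C\delta$,
$$\#\{i:|\beta^\top u_i|\le h\}\le3\ell hn\quad\text{for all }h\in\mathcal H.\tag{S.9}$$
We have $\|\gamma\|\le2$ except with probability $1/p$. In that case the count is at most $\sum_i\mathbf 1\{|\gamma^\top u_i|\le2h\}$, a sum with mean at most $2\ell hn$.

Each summand is an even function of a standard normal variable and has variance at most $2h$. Expanding in Hermite polynomials bounds the variance of the sum by $2h\sum_{i,j}(u_i^\top u_j/p)^2\le Chn^2/p$. By Chebyshev's inequality, scale $h$ fails with probability at most $C/(hp)$. Summing over $\mathcal H$ gives $C/(\delta p)\le C\delta$, which proves (S.9).

Condition on $(X,\tilde X)$ with $X\in\mathcal G$, and apply (S.9) twice. First apply it to the $z_i$ of the changed rows in $S$, with $\ell=\lambda_1$. Since $\beta$ makes no mistakes on unchanged rows, $\beta$ is admissible. Then apply it to the $\bar x_i$ of all changed or pruned rows, with $\ell=2\lambda_1$.

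**Distant vectors are not admissible.** Let $b$ make an angle $\alpha\ge\delta$ with $\beta$, and take $h\in\mathcal H\cap[\alpha,2\alpha)$. Consider the region
$$\{x:(b^\top x)(\beta^\top x)<0,\ |b^\top x|\le h,\ |\beta^\top x|\le h\}.$$
It contains every point of disagreement whose projection onto a plane through $b$ and $\beta$ has length at most $1$. For large $p$, its probability under the law of $\bar x_i$ is therefore at least $\alpha/(3\pi)\ge\alpha/10$.

These regions, over all $b,\beta,h$, form a class of VC dimension $O(p)$. By the VC uniform deviation bound, with probability at least $1-e^{-p}$ over $X$, each contains at least $(\alpha/10-C\delta)n$ of the $\bar x_i$. At most $6\lambda_1hn$ of those rows were changed or pruned. The others all count against the admissibility of $b$. So an admissible $b$ satisfies
$$\alpha/10-C\delta\le9\lambda_1h\le0.09\,\alpha,$$
and hence $\alpha\le100C\delta$. ∎
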